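\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Three Source Tasks Suffice: Dimension-Free Transfer Learning for Quantum Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pre-trained quantum embedding is useful if its accuracy on the source tasks carries over to target tasks that were unknown during pre-training. The existing information-theoretic guarantee contains a task dissimilarity term that no amount of data removes. This paper determines how many source tasks are needed to eliminate that term for all targets at once, when the embedding is an arbitrary quantum channel acting on amplitude-encoded data. The answer is three. For every input distribution on any number of qubits, we construct three binary source tasks with the following property. Any embedding that loses $\epsilon$ in accuracy on them loses $O(\epsilon)$ on every noiseless target task with that input distribution, and $O(\sqrt{\epsilon})$ on every noisy one. The constants are universal. Two source tasks are not enough, the square root cannot be improved, and $n$ classical bits would require $n$ source tasks. For isotropic inputs, three random tasks work with high probability. Three tasks also suffice when the embedding receives any fixed number of copies of a high-dimensional input. The resulting bound on the transfer excess risk has no dissimilarity term.
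\end{abstract}

\section{Introduction}
A quantum classifier consists of an embedding circuit, which prepares a state $\rho_\theta(x)$ from an input $x$, and a measurement, which reads a label from that state. When labelled data are scarce, one can learn $\theta$ on other \emph{source} tasks, freeze it, and fit only the measurement to the \emph{target} task \cite{mari}. This is justified to the extent that an embedding that is good for the sources must also be good for the target.

For a fixed embedding, reference \cite{banchi} bounds the cost of learning the measurement in terms of a R\'enyi mutual information (MI); see also the survey \cite{survey}. Jose and Simeone \cite{jose} extended the analysis to an embedding pre-trained on one source task. Their bound contains a dissimilarity $D^{ST}$ between source and target, which does not decrease with the sample sizes. This raises the question of how many source tasks it takes to remove such a term for all targets simultaneously. In the classical theory with linear predictors, the source predictors are required to span the feature space \cite{tripuraneni,du}. For states of $n$ qubits, that space has dimension $4^n$.

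We answer the question for embeddings that apply an arbitrary quantum channel to an encoded input. Our results are as follows.
\begin{itemize}
\item For every input distribution, three binary source tasks control all target tasks, with constants that depend neither on the dimension, nor on the distribution, nor on the size of the circuit (Theorem~\ref{thm:main}). This is the main result.
\item The number three and the exponents in the bound are optimal, whereas commuting features on $n$ bits need $n$ source tasks (Theorem~\ref{thm:lower}).
\item For isotropic inputs, the transfer between noiseless tasks is determined within a factor of two by an eigenvalue problem (Theorem~\ref{thm:coef}), and three random sources suffice (Theorem~\ref{thm:random}).
\item Three sources still suffice in large dimension if the embedding is given $r$ copies of the input (Theorem~\ref{thm:copies}).
\end{itemize}

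The closest earlier results concern exact compression. Ballester, Wehner and Winter \cite{bww} and Bluhm, Rauber and Wolf \cite{brw} showed that one qubit and classical side information can preserve two binary projective measurements, while three may be incompressible. The stability theorem in \cite{brw} rests on compactness, and its tolerance depends on the measurements. Dimension-free robustness is known to follow from quantum expanders \cite{hastings} in the related problem of testing a maximally entangled state \cite{aharonov,anshu}. We borrow that idea for isotropic inputs, along with the recovery map of \cite{barnum}. It relies on the invariance of the maximally mixed state under all unitaries, and the main work here is to treat an arbitrary spectrum. Out-of-distribution bounds for learning dynamics \cite{caro,favre} address a different question, in which the input ensemble changes and the map to be learned stays the same. We know of no earlier dimension-free transfer guarantee from a bounded number of binary tasks for general input distributions.

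Sec.~\ref{sec:problem} sets up the problem. Sec.~\ref{sec:div} introduces a transfer coefficient and gives the impossibility results. Sec.~\ref{sec:bounds} states the transfer bounds, and Sec.~\ref{sec:example} applies them to an example. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
\subsection{Quantum Classification with a Trainable Channel}
An input $x$ is first encoded in a state $\varphi(x)$ on $\cH=\Cbb^D$. Unless stated otherwise, $D=2^n$ and we use amplitude encoding: $x$ is a unit vector and $\varphi(x)=\ket{x}\bra{x}$. The embedding is
\begin{align}
\rho_\theta(x)=\Lambda_\theta(\varphi(x)),\qquad \theta\in\Theta, \label{eq:model}
\end{align}
where each $\Lambda_\theta$ is a quantum channel with finite-dimensional output. This covers circuits of any depth with ancillas, pooling, intermediate measurements and noise. We will only need \eqref{eq:model} to hold after averaging over each class.

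A task $\cA$ is a finitely supported distribution $p^\cA(c,x)$ with labels $c\in\{0,1\}$. Its \emph{average state} and \emph{Helstrom operator} are
\begin{align}
\sigma^\cA=\Ebb_{p^\cA}[\varphi(x)],\qquad \Delta^\cA=\Ebb_{p^\cA}[(-1)^c\varphi(x)].
\end{align}
They satisfy $\pm\Delta^\cA\le\sigma^\cA$. Conversely, every state $\sigma$ and Hermitian $\Delta$ with $\pm\Delta\le\sigma$ come from a task, obtained from the spectral decompositions of $(\sigma\pm\Delta)/2$. The task is \emph{noiseless} if its two classes have orthogonal supports, in which case $|\Delta^\cA|=\sigma^\cA$.

A measurement $M=\{M_0,M_1\}$ has loss $\ell_{\theta,M}(c,x)=1-\Tr(M_c\rho_\theta(x))$ and expected risk $\cR^\cA_{\theta,M}=\Ebb_{p^\cA}[\ell_{\theta,M}]$. By Helstrom's theorem \cite{helstrom},
\begin{align}
\cR^\cA_\theta=\min_M\cR^\cA_{\theta,M}=\tfrac12-\tfrac12\|\Lambda_\theta(\Delta^\cA)\|_1 .
\end{align}
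The accuracy that a channel $\Lambda$ gives up on task $\cA$ is therefore the \emph{embedding loss}
\begin{align}
d^\cA(\Lambda)=\tfrac12\big(\|\Delta^\cA\|_1-\|\Lambda(\Delta^\cA)\|_1\big)\in[0,\tfrac12]. \label{eq:d}
\end{align}
If some parameter has zero embedding loss, then $d^\cA(\Lambda_\theta)$ is the task-based distance $d^\cA(\theta,\theta^\cA_*)$ of \cite{jose}.

\subsection{Transfer Learning from Several Source Tasks}
There are $k$ source tasks $\cS_1,\dots,\cS_k$ with $N^\cS$ samples each, and a target task $\cT$ with $N^\cT$ samples. All samples are independent. We write
\begin{align}
d^\cS(\Lambda)=\frac1k\sum_{t=1}^k d^{\cS_t}(\Lambda).
\end{align}
Pre-training minimizes the average of the $k$ source training losses over a common parameter and over one measurement per task, and returns $\hat\theta$. The measurement $\widehat M$ then minimizes the target training loss at $\hat\theta$. We assume that the minima are attained. Following \cite{jose}, the \emph{transfer excess risk} is
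\begin{align}
\Delta\cR^{\cS\to\cT}=\cR^\cT_{\hat\theta,\widehat M}-\min_{\theta\in\Theta}\cR^\cT_\theta .
\end{align}

\section{On the Diversity of the Source Tasks}\label{sec:div}
\subsection{Preliminaries}
We write $|A|=(A^\dagger A)^{1/2}$, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|$ for the trace, Hilbert--Schmidt and operator norms. The letter $C$ denotes a universal constant, and $a\lesssim b$ means $a\le Cb$.

A \emph{reflection} is a Hermitian unitary. The \emph{Helstrom reflection} of $\Delta$ is $Z=\mathrm{sign}(\Delta)$, with $\mathrm{sign}(0)=1$, so that $\Delta=Z|\Delta|=|\Delta|Z$. The \emph{subspace task} of a reflection $Z$ has $\sigma=I/D$ and $\Delta=Z/D$. It asks which eigenspace of $Z$ contains the input. Every noiseless task with average state $I/D$ has this form.

\subsection{The Transfer Coefficient}
As in \cite{tripuraneni}, we compare source and target losses multiplicatively.
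\begin{definition}
The \emph{transfer coefficient} $C^{ST}$ is the smallest constant such that $d^\cT(\Lambda)\le C^{ST}d^\cS(\Lambda)$ for all channels $\Lambda$. It is infinite if there is no such constant.
\end{definition}

The definition ranges over channels of unbounded size. For subspace tasks, it reduces to a generalized eigenvalue problem.
\begin{theorem}\label{thm:coef}
Let the sources and the target be the subspace tasks of $Z_1,\dots,Z_k$ and $Z$. Let $\nu\in[0,\infty]$ be the smallest constant such that
\begin{align}
\|[Z,K]\|_2^2\le\frac{\nu}{k}\sum_{t=1}^k\|[Z_t,K]\|_2^2 \label{eq:nu}
\end{align}
for all matrices $K$. Then $\nu\le C^{ST}\le2\nu$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:div}.
\end{IEEEproof}

By the bicommutant theorem, $C^{ST}$ is finite exactly when $Z$ belongs to the \emph{algebra} generated by the sources. The reason is that a preserved reflection can be applied as an operation on the output of the channel, and such operations can be composed. The algebra may be far larger than the linear span of the sources.

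\subsection{Obstructions to Transfer}
\begin{theorem}\label{thm:lower}
Let $D=2^n\ge4$.
\begin{enumerate}
\item[(a)] For any two source tasks, there are a channel $\Lambda$ and a subspace task $\cT$ with $d^\cS(\Lambda)=0$ and $d^\cT(\Lambda)=1/2$.
\item[(b)] For any $k$ source tasks with diagonal Helstrom operators, there are a channel $\Lambda$ and a diagonal subspace task $\cT$ with $d^\cS(\Lambda)=0$ and $d^\cT(\Lambda)\ge(1-2^{k-n})/2$.
\item[(c)] There is a state $\sigma$ such that, for any finite family of source tasks, some channel $\Lambda$ and some target with $\sigma^\cT=\sigma$ satisfy
\begin{align*}
d^\cS(\Lambda)\le\frac{2}{D-1},\qquad d^\cT(\Lambda)=\frac1{2\sqrt{D-1}} .
\end{align*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:div}.
\end{IEEEproof}

Part (a) uses the argument of \cite{bww,brw}. It says that an embedding can be optimal for two sources and yet reduce a noiseless target to guessing. Part (b) says that classical features need at least $n$ sources. It also explains why some structure such as \eqref{eq:model} is needed: an embedding with unrestricted access to a classical description of $x$ can compute the $k$ source labels and erase everything else.

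\section{Dimension-Free Bounds on the Transfer Excess Risk}\label{sec:bounds}
From now on $k=3$. The parameter $\kappa$ below measures covariate shift. For instance, if the target inputs have density at most $\kappa$ with respect to a distribution with average state $\sigma$, then $\sigma^\cT\le\kappa\sigma$.

\subsection{Random Source Tasks for Isotropic Inputs}
\begin{theorem}\label{thm:random}
Let $D$ be even, and let the sources be the subspace tasks of three independent Haar-random traceless reflections. With probability at least $1-e^{-D}$,
\begin{align}
d^\cT(\Lambda)\le C\kappa\,d^\cS(\Lambda) \label{eq:flat}
\end{align}
for all channels $\Lambda$, all $\kappa$, and all targets with $\sigma^\cT\le\kappa I/D$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:random}.
\end{IEEEproof}

The proof tolerates noisy sources: if they have the same Helstrom reflections and $|\Delta^{\cS_t}|\ge\beta I/D$, then \eqref{eq:flat} holds with $C/\beta$. It also shows that, in all large odd dimensions, three subspace tasks built from random matchings achieve $C=70$.

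\subsection{Arbitrary Input Distributions}
Encoded data may be far from isotropic, and then $\kappa$ in \eqref{eq:flat} can be as large as $D$. Our main theorem removes this dependence.
\begin{theorem}\label{thm:main}
For every $n\ge1$ and every state $\sigma$ on $n$ qubits, there are three noiseless source tasks such that the following hold for all channels $\Lambda$ and all $\kappa>0$.
\begin{enumerate}
\item[(a)] Every target with $|\Delta^\cT|\le\kappa\sigma$, and in particular every noiseless target with $\sigma^\cT\le\kappa\sigma$, satisfies
\begin{align}
d^\cT(\Lambda)\le C\kappa\,d^\cS(\Lambda). \label{eq:maina}
\end{align}
\item[(b)] Every target with $\sigma^\cT\le\kappa\sigma$ satisfies
\begin{align}
d^\cT(\Lambda)\le C\kappa\sqrt{d^\cS(\Lambda)}. \label{eq:mainb}
\end{align}
\item[(c)] There is a channel $\Lambda'$, depending only on $\Lambda$ and $\sigma$, such that
\begin{align}
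\|\Lambda'(\Lambda(\Delta))-\Delta\|_1\le C\kappa\sqrt{d^\cS(\Lambda)}
\end{align}
for every Hermitian $\Delta$ with $\pm\Delta\le\kappa\sigma$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:three} and~\ref{app:main}.
\end{IEEEproof}

The sources depend only on $\sigma$, so they can be designed without any target labels. By Theorem~\ref{thm:lower}(a), two sources would not do. By Theorem~\ref{thm:lower}(c), no larger exponent is possible in \eqref{eq:mainb}, whatever the number of sources. The exponent in \eqref{eq:maina} is optimal as well, since both losses are of order $s^2$ for the weak dephasing channels $\Lambda_s$ of Appendix~\ref{app:div}. Part (c) can be read independently of learning: three trace distances certify that a channel is approximately reversible on all states dominated by a multiple of $\sigma$.

The proof divides the spectrum of $\sigma$ into blocks of doubling dimension. Expanders force the channel to preserve each block, and a matching between neighbouring blocks forces it to preserve their relative coherence. The number of blocks grows with $n$, but the errors do not accumulate, because the Helstrom operator of a binary task has geometrically little trace norm between distant blocks. A commutator construction packs all these tests into three reflections.

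\subsection{Repeated Encoding}
Now let $\varphi(x)=(\ket x\bra x)^{\otimes r}$, and let $\tau_r$ be the maximally mixed state on the symmetric subspace of $(\Cbb^D)^{\otimes r}$. With $r\ge3$, an embedding could solve three subspace tasks by spending one copy on each. Suitably noisy sources prevent this.
\begin{theorem}\label{thm:copies}
For every $r$ there is $n_0(r)$ such that, for all $n\ge n_0(r)$, there are three source tasks for this encoding with
\begin{align}
d^\cT(\Lambda)\le C\,6^r\kappa\,d^\cS(\Lambda)
\end{align}
for all channels $\Lambda$ acting jointly on the $r$ copies, all $\kappa$, and all targets with $\sigma^\cT\le\kappa\tau_r$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:copies}.
\end{IEEEproof}

Here $d^\cT$ is measured against the best joint measurement on all $r$ copies.

\subsection{Upper Bound on Transfer Excess Risk}
We use the two complexity measures of \cite{banchi,jose}. The first is the $2$-R\'enyi MI
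\begin{align}
I_2^\cT(X;R_\theta)=2\log_2\Tr\sqrt{\Ebb_{p^\cT}[\rho_\theta(x)^2]} .
\end{align}
The second is the joint Rademacher complexity
\begin{align}
\mathfrak R^\cS=\max_t\ \Ebb\bigg[\sup_{\theta,M}\sum_{j=1}^{N^\cS}\frac{\zeta_j\,\ell_{\theta,M}(c_j,x_j)}{\sqrt{N^\cS}}\bigg],
\end{align}
where the samples are drawn from $\cS_t$ and the $\zeta_j$ are independent uniform signs.
\begin{theorem}\label{thm:risk}
Take the sources of Theorem~\ref{thm:main}, and set $\epsilon_0=\min_\theta d^\cS(\Lambda_\theta)$. Every target with $\sigma^\cT\le\kappa\sigma$ satisfies
\begin{align}
\Ebb[\Delta\cR^{\cS\to\cT}]&\le\sqrt{\frac{\sup_\theta2^{I_2^\cT(X;R_\theta)}}{N^\cT}}\nonumber\\
&\quad+C\kappa\Big(\epsilon_0+\frac{2\mathfrak R^\cS}{\sqrt{N^\cS}}\Big)^{\alpha} \label{eq:risk}
\end{align}
with $\alpha=1/2$. One may take $\alpha=1$ if the target is noiseless. One may also take $\alpha=1$ in the settings of Theorems~\ref{thm:random} and~\ref{thm:copies}, with $6^rC$ in place of $C$ for the latter.
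\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:risk}.
\end{IEEEproof}

Unlike $D^{ST}$, the quantity $\epsilon_0$ involves only the sources, and it is zero when some embedding in the family is optimal for all three. The bound does not depend on the target labels.

\section{Example and Discussion}\label{sec:example}
Suppose that the circuit receives the $(n+n')$-qubit state
\begin{align*}
V\big(\varphi(x)\otimes\varphi'(x')\big)V^\dagger ,
\end{align*}
where the unitary $V$ is unknown. The nuisance variable $x'$ is independent of $(c,x)$ and has the same law in all tasks. Let $\Theta$ index \emph{all} channels $\Psi_\theta$ from $n+n'$ qubits to $n$ qubits. After averaging over $x'$, equation \eqref{eq:model} holds with
\begin{align*}
\Lambda_\theta(A)=\Psi_\theta\big(V(A\otimes\Ebb[\varphi'(x')])V^\dagger\big).
\end{align*}
Undoing $V$ and discarding the nuisance qubits shows that $\epsilon_0=0$.

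The $2$-R\'enyi MI is at most the number of qubits of the state. Moreover, each pair $(\theta,M)$ is a measurement on $n+n'$ qubits, so \eqref{eq:banchi} below gives $2\mathfrak R^\cS\le2^{(n+n')/2}$. With the sources of Theorem~\ref{thm:main}, every noiseless target with $\sigma^\cT\le\kappa\sigma$ therefore has
\begin{align}
\Ebb[\Delta\cR^{\cS\to\cT}]\le\sqrt{\frac{2^n}{N^\cT}}+C\kappa\sqrt{\frac{2^{n+n'}}{N^\cS}} .
\end{align}
Pre-training on three tasks finds the relevant subsystem, and each later target pays only for its $n$ qubits. With any two source tasks, even the exact source risk has a minimizer whose excess risk is $1/2$ on some noiseless target.

These results are statistical, and they do not address the computational cost of pre-training. The universal constants in Theorems~\ref{thm:random}--\ref{thm:copies} are large, and we do not claim that the factor $6^r$ is optimal. The sources of Theorem~\ref{thm:main} are designed tasks whose average states generally differ from $\sigma$. Circuits that interleave encoding unitaries with trainable gates are not covered.

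\begin{thebibliography}{99}
\bibitem{mari} A. Mari, T. R. Bromley, J. Izaac, M. Schuld, and N. Killoran, ``Transfer learning in hybrid classical-quantum neural networks,'' \emph{Quantum}, vol. 4, 340, 2020.
\bibitem{banchi} L. Banchi, J. Pereira, and S. Pirandola, ``Generalization in quantum machine learning: A quantum information standpoint,'' \emph{PRX Quantum}, vol. 2, 040321, 2021.
\bibitem{survey} L. Banchi, J. L. Pereira, S. T. Jose, and O. Simeone, ``Statistical complexity of quantum learning,'' arXiv:2309.11617.
\bibitem{jose} S. T. Jose and O. Simeone, ``Transfer learning for quantum classifiers: An information-theoretic generalization analysis,'' arXiv:2201.06297.
\bibitem{tripuraneni} N. Tripuraneni, M. I. Jordan, and C. Jin, ``On the theory of transfer learning: The importance of task diversity,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{du} S. S. Du, W. Hu, S. M. Kakade, J. D. Lee, and Q. Lei, ``Few-shot learning via learning the representation, provably,'' in \emph{Proc. ICLR}, 2021.
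\bibitem{bww} M. A. Ballester, S. Wehner, and A. Winter, ``State discrimination with post-measurement information,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{brw} A. Bluhm, L. Rauber, and M. M. Wolf, ``Quantum compression relative to a set of measurements,'' arXiv:1708.04898.
\bibitem{hastings} M. B. Hastings, ``Random unitaries give quantum expanders,'' \emph{Phys. Rev. A}, vol. 76, 032315, 2007.
\bibitem{aharonov} D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, and U. Vazirani, ``Local tests of global entanglement and a counterexample to the generalized area law,'' in \emph{Proc. FOCS}, 2014.
\bibitem{anshu} A. Anshu, S. Balasubramanian, J. Haferkamp, A. W. Harrow, and X. Tan, ``Depth-1 expanders on the unitary group and applications,'' arXiv:2609.01605.
\bibitem{barnum} H. Barnum and E. Knill, ``Reversing quantum dynamics with near-optimal quantum and classical fidelity,'' \emph{J. Math. Phys.}, vol. 43, 2002.
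\bibitem{caro} M. C. Caro \emph{et al.}, ``Out-of-distribution generalization for learning quantum dynamics,'' \emph{Nat. Commun.}, vol. 14, 2023.
\bibitem{favre} J. Favre, A. Angrisani, and Z. Holmes, ``Universal bounds for out-of-distribution unitary learning,'' arXiv:2610.03690.
\bibitem{helstrom} C. W. Helstrom, ``Quantum detection and estimation theory,'' \emph{J. Stat. Phys.}, vol. 1, 1969.
\bibitem{araki} H. Araki and S. Yamagami, ``An inequality for Hilbert--Schmidt norm,'' \emph{Commun. Math. Phys.}, vol. 81, 1981.
\bibitem{szarek} S. J. Szarek, ``Metric entropy of homogeneous spaces,'' \emph{Banach Center Publ.}, vol. 43, 1998.
\bibitem{aubrun} G. Aubrun and S. J. Szarek, \emph{Alice and Bob Meet Banach}. AMS, 2017.
\bibitem{sinclair} A. Sinclair and M. Jerrum, ``Approximate counting, uniform generation and rapidly mixing Markov chains,'' \emph{Inf. Comput.}, vol. 82, 1989.
\bibitem{bcperm} C. Bordenave and B. Collins, ``Eigenvalues of random lifts and polynomials of random permutation matrices,'' \emph{Ann. Math.}, vol. 190, 2019; arXiv:1801.00876.
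\bibitem{neumann} B. H. Neumann and H. Neumann, ``Embedding theorems for groups,'' \emph{J. London Math. Soc.}, vol. 34, 1959.
\bibitem{bcunit} C. Bordenave and B. Collins, ``Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations,'' \emph{Invent. Math.}, 2024; arXiv:2012.08759.
\bibitem{radjavi} H. Radjavi, ``Products of Hermitian matrices and symmetries,'' \emph{Proc. Amer. Math. Soc.}, vol. 21, 1969.
\bibitem{shalev} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning}. Cambridge Univ. Press, 2014.
\end{thebibliography}

\appendices
\section{A Standard Form for the Embedding}\label{app:form}
We use the Araki--Yamagami inequality \cite{araki}: for matrices $A,B$ of the same shape,
\begin{align}
\big\||A|-|B|\big\|_2\le\sqrt2\,\|A-B\|_2. \label{eq:ay}
\end{align}
An operator $A$ on $\cH$ is identified with $A\otimes I$ on $\cH\otimes\cE$. For any Hermitian $\Delta$, we write $d_\Delta$ for the quantity in \eqref{eq:d}.

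\begin{lemma}\label{lem:form}
Let $w$ be a positive definite state on a finite-dimensional space $\cH$, and let $\Lambda$ be a channel on $\cH$. There are a finite-dimensional space $\cE$, an operator $\xi\ge0$ on $\cH\otimes\cE$ with $\Tr_\cE\,\xi^2=w$, and a channel $\Lambda'$ with the following properties. Put $W=\xi w^{-1/2}$. For every Hermitian $\Delta$ with Helstrom reflection $Z$,
\begin{align}
\Lambda'(\Lambda(\Delta))&=\Tr_\cE(W\Delta W^\dagger), \label{eq:rec}\\
4d_\Delta&=\min_{Q}\big\|(QW-WZ)|\Delta|^{1/2}\big\|_2^2, \label{eq:key}
\end{align}
where $Q$ ranges over the unitaries on $\cH\otimes\cE$.
\end{lemma}
\begin{IEEEproof}
Let $L_a$ be Kraus operators of $\Lambda$, and let $\cE$ have an orthonormal basis $\{\ket a\}$. Set $T=\sum_aL_aw^{1/2}\otimes\bra a$, with polar decomposition $T=V\xi$. Then $\Tr_\cE\,\xi^2=w^{1/2}(\sum_aL_a^\dagger L_a)w^{1/2}=w$, and
\begin{align*}
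\Lambda(\Delta)=Tw^{-1/2}\Delta w^{-1/2}T^\dagger=VW\Delta W^\dagger V^\dagger .
\end{align*}
Since $V$ is isometric on the range of $\xi$, we have $\|\Lambda(\Delta)\|_1=\|W\Delta W^\dagger\|_1$. For the same reason, \eqref{eq:rec} holds for the channel
\begin{align*}
\Lambda'(A)=\Tr_\cE(V^\dagger AV)+\Tr\big((I-VV^\dagger)A\big)\,w,
\end{align*}
which is the Petz map used in \cite{barnum}. Finally, $\Tr_\cE(W^\dagger W)=I$, so the squared norm in \eqref{eq:key} expands to
\begin{align*}
2\|\Delta\|_1-2\,\mathrm{Re}\,\Tr(QW\Delta W^\dagger).
\end{align*}
Its minimum over $Q$ is $2\|\Delta\|_1-2\|W\Delta W^\dagger\|_1=4d_\Delta$.
\end{IEEEproof}

Taking $Q=Z$ in \eqref{eq:key} gives
\begin{align}
4d_\Delta\le\big\|[Z,W]\,|\Delta|^{1/2}\big\|_2^2. \label{eq:upper}
\end{align}
Write $\|A\|_w=\|Aw^{1/2}\|_2$. For a unitary $U$ on $\cH$, define
\begin{align*}
\delta(U)=\min_Q\|QW-WU\|_w .
\end{align*}
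This quantity has three properties:
\begin{align}
&\delta(Z)^2\le4d_\Delta/\beta\quad\text{if }|\Delta|\ge\beta w, \label{eq:p1}\\
&\delta(UU')\le\delta(U')+\|w^{-1/2}U'w^{1/2}\|\,\delta(U), \label{eq:p2}\\
&\|[U,\xi]\|_2\le\sqrt2\,\delta(U)\quad\text{if }[U,w]=0. \label{eq:p3}
\end{align}
The first follows from \eqref{eq:key}. The second follows from
\begin{align*}
QQ'W-WUU'=Q(Q'W-WU')+(QW-WU)U'.
\end{align*}
For the third, note that $\delta(U)=\min_Q\|Q\xi-\xi U\|_2$, and apply \eqref{eq:ay} with $|Q\xi|=\xi$ and $|\xi U|=U^\dagger\xi U$.

When $w$ is maximally mixed, these bounds give
\begin{align}
4d_\Delta&\le\kappa\|[Z,\xi]\|_2^2&&\text{if }|\Delta|\le\kappa w, \label{eq:f1}\\
\|[Z,\xi]\|_2^2&\le8d_\Delta/\beta&&\text{if }|\Delta|\ge\beta w. \label{eq:f2}
\end{align}
In this case $\pm\Delta\le\kappa w$ is equivalent to $|\Delta|\le\kappa w$.

\section{Proofs of Theorems~\ref{thm:coef} and~\ref{thm:lower}}\label{app:div}
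\subsection{Proof of Theorem~\ref{thm:coef}}
Take $w=I/D$ and write $\xi=\sum_{a,b}\xi_{ab}\otimes\ket a\bra b$. Summing \eqref{eq:nu} over $K=\xi_{ab}$ and using \eqref{eq:f1}--\eqref{eq:f2}, we get
\begin{align*}
4d^\cT\le\|[Z,\xi]\|_2^2\le\frac\nu k\sum_t\|[Z_t,\xi]\|_2^2\le8\nu\,d^\cS .
\end{align*}

For the converse, let $K$ be Hermitian, and consider
\begin{align*}
\Lambda_s(A)&=\tfrac12\big(e^{isK}Ae^{-isK}+e^{-isK}Ae^{isK}\big)\\
&=A-\tfrac{s^2}2[K,[K,A]]+O(s^4).
\end{align*}
On Hermitian matrices, the trace norm is smooth near a reflection $Y$ and has gradient $Y$ there. Hence the subspace task of $Y$ has embedding loss $s^2\|[Y,K]\|_2^2/(4D)+O(s^4)$. Letting $s\to0$ gives \eqref{eq:nu} for Hermitian $K$, with $C^{ST}$ in place of $\nu$. The general case follows because $\|[Y,K+iK']\|_2^2=\|[Y,K]\|_2^2+\|[Y,K']\|_2^2$ for Hermitian $K,K'$.

\subsection{Proof of Theorem~\ref{thm:lower}}
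Let $Z_t$ be the Helstrom reflection of $\Delta_t=\Delta^{\cS_t}$.

(a) By Jordan's lemma, $\cH$ is an orthogonal sum of subspaces of dimension at most two that are invariant under $Z_1$ and $Z_2$. Let $\Lambda$ be the pinching onto these subspaces. Then
\begin{align*}
\|\Lambda(\Delta_t)\|_1\ge\Tr(Z_t\Lambda(\Delta_t))=\Tr(Z_t\Delta_t)=\|\Delta_t\|_1,
\end{align*}
so $d^\cS=0$. List an orthonormal basis one subspace after another, and let $Z$ exchange vectors $i$ and $i+D/2$ for $i\le D/2$. These vectors lie in different subspaces, so $\Lambda(Z)=0$ and $d^\cT=1/2$.

(b) Let $\Lambda$ measure in the standard basis and, on outcome $i$, output only the signs $(\bra iZ_t\ket i)_{t\le k}$. Then $d^\cS=0$. The outputs partition the basis into at most $2^k$ cells. Choose a diagonal reflection $Z$ whose entries sum to $0$ or $1$ on each cell. Then $\|\Lambda(Z/D)\|_1\le2^{k-n}$.

(c) Let $\sigma$ have eigenvalue $1/2$ on $\ket0$ and eigenvalue $1/(2(D-1))$ on its orthogonal complement. The operator $\frac1k\sum_t|\Delta_t|$ has trace at most one, so its expectation in some unit vector $v\perp\ket0$ is at most $1/(D-1)$. Let $P=\ket v\bra v$, and let $\Lambda$ be the pinching by $P$ and $I-P$. Then
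\begin{align*}
2d^{\cS_t}&\le\Tr\big(Z_t(\Delta_t-\Lambda(\Delta_t))\big)\\
&=2\Tr(P|\Delta_t|)-2\Tr(PZ_t)\Tr(P\Delta_t)\le4\Tr(P|\Delta_t|).
\end{align*}
Hence $d^\cS\le2/(D-1)$. The operator
\begin{align*}
\Delta^\cT=\frac{\ket0\bra v+\ket v\bra0}{2\sqrt{D-1}}
\end{align*}
satisfies $\pm\Delta^\cT\le\sigma$, $\Lambda(\Delta^\cT)=0$ and $\|\Delta^\cT\|_1=1/\sqrt{D-1}$. This proves the claim.

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}
Say that reflections $Z_1,Z_2,Z_3$ on $\Cbb^D$ have \emph{gap} $\gamma$ if, for all $K$,
\begin{align}
\frac13\sum_t\|[Z_t,K]\|_2^2\ge\gamma\Big\|K-\frac{\Tr K}{D}I\Big\|_2^2. \label{eq:gap}
\end{align}
\begin{lemma}\label{lem:gap}
There is a universal $\gamma>0$ such that, for every even $D$, three independent Haar-random traceless reflections have gap $\gamma$ with probability at least $1-e^{-D}$.
\end{lemma}
\begin{IEEEproof}
We use Szarek's estimates for Grassmannians \cite{szarek}, \cite[Ch.~5]{aubrun}, in the following form. Let $0<\eta\le1$ and $s=l(D-l)$. In any dimension $D$, the rank-$l$ projections have an $\eta$-net in operator norm of size at most $(C/\eta)^{2s}$. If $1\le l\le D/2$, a Hilbert--Schmidt ball of radius $\eta\sqrt l$ around one of them has Haar measure at most $(C\eta)^{2s}$. The latter bound is trivial for $\eta>1$.

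Fix $1\le l\le D/2$ and a traceless reflection $Z$. Suppose that a rank-$l$ projection $P$ satisfies
\begin{align}
\|[Z,P]\|_2\le\eta\sqrt l. \label{eq:near}
\end{align}
Then $P'=(P+ZPZ)/2$ commutes with $Z$, and $\|P-P'\|_2\le\eta\sqrt l/2$. Let $P''$ project onto $l$ leading eigenvectors of $P'$, chosen to be eigenvectors of $Z$. This is a nearest rank-$l$ projection to $P'$, so $\|P-P''\|_2\le\eta\sqrt l$.

The projection $P''$ is a sum of projections of ranks $l_1$ and $l_2=l-l_1$ in the two eigenspaces of $Z$. Since
\begin{align*}
2l_1(D/2-l_1)+2l_2(D/2-l_2)\le lD-l^2=s,
\end{align*}
such sums have an operator-norm $\eta$-net of size at most $(l+1)(C/\eta)^s$. A difference of two rank-$l$ projections has rank at most $2l$, so $P$ is within Hilbert--Schmidt distance $3\eta\sqrt l$ of this net. The projections satisfying \eqref{eq:near} thus have measure at most
\begin{align*}
(l+1)(C/\eta)^s(3C\eta)^{2s}\le(C_1\eta)^s,
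\end{align*}
with $C_1$ universal. By unitary invariance, this also bounds the probability of \eqref{eq:near} for fixed $P$ and random $Z$.

Now let $\eta\le1/4$. If some $P$ satisfies \eqref{eq:near} for all three reflections, then a point of a fixed $\eta$-net of all rank-$l$ projections does so with $4\eta$ in place of $\eta$. This has probability at most
\begin{align*}
(C/\eta)^{2s}(4C_1\eta)^{3s}=(C_2\eta)^s.
\end{align*}
Fix $\eta$ with $C_2\eta\le e^{-4}$. As $s\ge lD/2$, the sum over $l$ is at most $e^{-D}$. Outside this event,
\begin{align}
\sum_t\|[Z_t,P]\|_2^2\ge\eta^2\,\Tr P \label{eq:edge}
\end{align}
for all projections of rank at most $D/2$.

We finish with the Cheeger argument of \cite{hastings}. It suffices to treat a Hermitian $K$, with eigenvalues $k_i$, eigenvectors $\ket i$ and mean eigenvalue $\bar k$. The matrix $a_{ij}=\frac13\sum_t|\bra iZ_t\ket j|^2$ is symmetric and stochastic. By \eqref{eq:edge}, $\sum_{i\in B,j\notin B}a_{ij}\ge h|B|$ whenever $|B|\le D/2$, where $h=\eta^2/6$. Cheeger's inequality \cite{sinclair} then gives
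\begin{align*}
\sum_{i,j}a_{ij}(k_i-k_j)^2\ge h^2\sum_i(k_i-\bar k)^2 .
\end{align*}
This is \eqref{eq:gap} with $\gamma=h^2$.
\end{IEEEproof}

To prove the theorem, suppose that the source reflections have gap $\gamma$ and that $|\Delta^{\cS_t}|\ge\beta I/D$. Take $w=I/D$ and $\xi'=I\otimes\Tr_\cH(\xi)/D$. Applying \eqref{eq:gap} to each $\xi_{ab}$ and using \eqref{eq:f2}, we obtain
\begin{align}
\|\xi-\xi'\|_2^2\le\frac{8\,d^\cS}{\beta\gamma}. \label{eq:flatxi}
\end{align}
The target reflection commutes with $\xi'$. Hence \eqref{eq:f1} gives
\begin{align*}
d^\cT\le\kappa\|\xi-\xi'\|_2^2\le\frac{8\kappa}{\beta\gamma}\,d^\cS,
\end{align*}
and Lemma~\ref{lem:gap} completes the proof.

For the explicit constant, let $D$ be odd. Take three independent uniform perfect matchings of $D+1$ points, and restrict their permutation matrices to the orthogonal complement of the all-ones vector. By \cite[Thm.~4]{bcperm}, the norm of $K\mapsto\frac13\sum_tZ_tKZ_t$ on traceless matrices is at most $2\sqrt2/3+o(1)$ in probability. One can thus take $\gamma=2-4\sqrt2/3-o(1)$, for which $8/\gamma<70$ when $D$ is large.

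\section{Reduction to Three Reflections}\label{app:three}
Fix $m=2^{10}$, and let $\cH=\Cbb^m\otimes\cK$, with the basis of $\Cbb^m$ indexed modulo $m$. For a unitary $Y$ on $\Cbb^2\otimes\cK$, let $Y^{[b]}$ act as $Y$ on $\mathrm{span}\{\ket b,\ket{b+1}\}\otimes\cK$ and as the identity on the orthogonal complement. Given reflections $Y_1,\dots,Y_8$ on $\Cbb^2\otimes\cK$, define three reflections on $\cH$ by
\begin{gather}
Z_1=\sum_b\ket{-b}\bra b\otimes I,\qquad Z_2=\sum_b\ket{1-b}\bra b\otimes I,\nonumber\\
Z_3=\prod_{l=1}^8Y_l^{[2^l]} . \label{eq:gadget}
\end{gather}
The product $S=Z_2Z_1$ is the shift $\ket b\mapsto\ket{b+1}$. The next lemma adapts the sparse-support device used in embedding theorems for groups \cite{neumann}.

\begin{lemma}\label{lem:gadget}
For all $b$ and all $i\ne j$, the unitary $((Y_iY_j)^2)^{[b]}$ is a product of at most $20m$ factors from $\{Z_1,Z_2,Z_3\}$.
\end{lemma}
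\begin{IEEEproof}
Put
\begin{align*}
A_i=S^{b-2^i}Z_3S^{2^i-b}=\prod_lY_l^{[b+2^l-2^i]}.
\end{align*}
All the superscripts have the parity of $b$, so any two of the corresponding pairs of levels are equal or disjoint. A pair is common to $A_i$ and $A_j$ only if $2^l+2^j\equiv2^{l'}+2^i$ modulo $m$. Both sides are less than $m$, so they are equal, which forces $l=i$ and $l'=j$. On every other pair, $A_iA_j$ acts as a single reflection or as the identity. Hence $(A_iA_j)^2=((Y_iY_j)^2)^{[b]}$. The length bound follows from $S^m=I$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We assume $n\ge13$ until the end of this appendix, and write $D=m2^{J+1}$ with $J\ge2$.

\subsection{Construction of the Source Tasks}
Let $\cK=\bigoplus_{j=1}^J\cK_j$, where $\dim\cK_j=2^j$ for $j<J$ and $\dim\cK_J=2^J+2$. Let $\Pi_j$ project onto the \emph{block} $\Cbb^m\otimes\cK_j$, and let $D_j$ be its rank. Then $\sum_jD_j=D$ and $2\le D_{j+1}/D_j\le3$. Identify $\cH$ with $\Cbb^m\otimes\cK$ by filling blocks $1,2,\dots,J$ with eigenvectors of $\sigma$ in order of decreasing eigenvalue.

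Let $\lambda_j$ be the largest eigenvalue in block $j$, and put $\mu_j=D_j\lambda_j$. We have $0<\mu_1\le2m$ and $\mu_{j+1}\le3D_j\lambda_{j+1}\le3\Tr(\sigma\Pi_j)$. Thus $\sum_j\mu_j\le2m+3$. Define
\begin{align*}
q_j=\frac1{a_0}\sum_i2^{-|i-j|/2}\mu_i,\quad w_j=\frac{q_j}{D_j},\quad w=\sum_jw_j\Pi_j,
\end{align*}
where $a_0\le6(2m+3)$ is chosen so that $\sum_jq_j=1$. Then $w$ is a positive definite state, and
\begin{align}
\sigma\le a_0w,\qquad q_i\le2^{|i-j|/2}q_j. \label{eq:smooth}
\end{align}
In particular $\sqrt2\le w_j/w_{j+1}\le3\sqrt2$. Treating the three block diagonals separately, we see that every block-tridiagonal unitary $U$ satisfies
\begin{align}
\|w^{-1/2}Uw^{1/2}\|\le5. \label{eq:band}
\end{align}

We define five reflections on $\cK$. By Lemma~\ref{lem:gap}, each $\cK_j$ carries reflections $G_{1,j},G_{2,j},G_{3,j}$ with gap $\gamma$. Put $G_t=\bigoplus_jG_{t,j}$ for $t\le3$, and $G_4=-I$. For $j<J$, choose a subspace $\cF_j\subset\cK_j$ of dimension $2^{j-1}$, and put $\cF_J=\{0\}$. Let $G_5$ exchange each $\cF_j$, $j<J$, with a subspace of $\cK_{j+1}$ orthogonal to $\cF_{j+1}$, and let it fix the orthogonal complement of all these subspaces.

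In \eqref{eq:gadget}, take $Y_i=\diag(G_i,I)$ for $i\le5$. Let $Y_6$ exchange the two copies of $\cK$, and let $Y_7=Y_8=I$. Then
\begin{align*}
H_i:=(Y_6Y_i)^2=\diag(G_i,G_i),\qquad i\le5 .
\end{align*}
For $t=1,2,3$, the source task $\cS_t$ is given by
\begin{align}
\sigma^{\cS_t}=\tfrac12(w+Z_twZ_t),\qquad\Delta^{\cS_t}=Z_t\sigma^{\cS_t}.
\end{align}
That is, one measures $Z_t$ on the state $w$ and takes the outcome as the label. This task is noiseless, its Helstrom reflection is $Z_t$, and $|\Delta^{\cS_t}|\ge w/2$.

Fix a channel $\Lambda$, apply Lemma~\ref{lem:form} with this $w$, and put $\varepsilon=\sqrt{d^\cS(\Lambda)}\le1$. By \eqref{eq:p1}, $\delta(Z_t)\lesssim\varepsilon$. The reflections $Z_1,Z_2$ commute with $w$, and $Z_3$ is block tridiagonal. Hence \eqref{eq:p2}, \eqref{eq:band} and Lemma~\ref{lem:gadget} give
\begin{align}
\delta(S)\lesssim\varepsilon,\qquad\delta(H_i^{[b]})\lesssim\varepsilon\quad\text{for all }i\le5\text{ and }b. \label{eq:words}
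\end{align}

\subsection{Each Block Is Preserved}
The unitaries $S$ and $H_i^{[b]}$ with $i\le4$ commute with $w$. By \eqref{eq:p3} and \eqref{eq:words}, each of them satisfies $\|[U,\xi]\|_2\lesssim\varepsilon$. This quantity is subadditive under products of unitaries, so the same bound holds for $I\otimes G_t=\prod_{b\text{ even}}H_t^{[b]}$, $t\le3$.

Let $\mathsf P_1$ be the Hilbert--Schmidt projection onto the operators on $\cH\otimes\cE$ that act trivially on $\Cbb^m$. The unitaries $S$ and $H_4^{[0]}$ act on $\Cbb^m$ alone. The algebra they generate contains $\ket0\bra0+\ket1\bra1$, its shift, and their product $\ket1\bra1$, so it contains all $m\times m$ matrices. The quadratic form $\|[S,K]\|_2^2+\|[H_4^{[0]},K]\|_2^2$ is therefore positive definite on traceless $m\times m$ matrices. Since $m$ is fixed, expanding $\xi$ in matrix units of $\cK\otimes\cE$ gives
\begin{align*}
\|\xi-\mathsf P_1\xi\|_2\lesssim\varepsilon .
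\end{align*}

Let $\mathsf P_2$ be the Hilbert--Schmidt projection of operators on $\cK$ onto $\bigoplus_j\Cbb I_{\cK_j}$. We claim that
\begin{align}
\frac13\sum_{t\le3}\|[G_t,K]\|_2^2\ge\frac\gamma4\|K-\mathsf P_2K\|_2^2. \label{eq:blockgap}
\end{align}
Both sides are sums over the blocks $K_{ij}:\cK_j\to\cK_i$. For $i=j$, the claim follows from \eqref{eq:gap}. For $i<j$, the operator $|K_{ij}|$ on $\cK_j$ has rank at most $\frac12\dim\cK_j$. By the Cauchy--Schwarz inequality, its squared distance from the scalars is at least $\frac12\|K_{ij}\|_2^2$. Also, \eqref{eq:ay} gives
\begin{align*}
\big\|[G_{t,j},|K_{ij}|]\big\|_2^2\le2\|G_{t,i}K_{ij}-K_{ij}G_{t,j}\|_2^2 .
\end{align*}
Applying \eqref{eq:gap} to $|K_{ij}|$ proves the claim for this block. The case $i>j$ follows by taking adjoints.

Let $\mathsf P_2$ now act on the factor $\cK$ of $\Cbb^m\otimes\cK\otimes\cE$. By \eqref{eq:blockgap}, $\|\xi-\mathsf P_2\xi\|_2\lesssim\varepsilon$. The projections $\mathsf P_1$ and $\mathsf P_2$ commute, so $\xi'=\mathsf P_1\mathsf P_2\xi$ is an orthogonal projection of $\xi$, and $\|\xi-\xi'\|_2\lesssim\varepsilon$. Explicitly, $\xi'=W'w^{1/2}$ with
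\begin{align*}
W'=\sum_j\Pi_j\otimes E_j,\qquad E_j=\frac{\Tr_\cH(\Pi_j\xi\Pi_j)}{D_j\sqrt{w_j}}\ge0 .
\end{align*}
We have $q_j\|E_j\|_2^2\le\|\Pi_j\xi\Pi_j\|_2^2\le\Tr(w\Pi_j)=q_j$, so $\|E_j\|_2\le1$. Since $\|\xi\|_2=1$, Pythagoras' theorem yields
\begin{align}
\|W-W'\|_w^2=\|\xi-\xi'\|_2^2=\sum_jq_j\big(1-\|E_j\|_2^2\big)\lesssim\varepsilon^2. \label{eq:xi}
\end{align}

\subsection{Neighbouring Blocks Remain Coherent}
Let $U=H_5^{[0]}$, which is block tridiagonal, and let $Q$ attain $\delta(U)$. By \eqref{eq:band}, \eqref{eq:words} and \eqref{eq:xi},
\begin{align*}
\|QW'-W'U\|_w\le\delta(U)+6\|W-W'\|_w\lesssim\varepsilon .
\end{align*}
For $j<J$, let $P_j\le\Pi_j$ project onto $\mathrm{span}\{\ket0,\ket1\}\otimes\cF_j$. It has rank $D_j/m$, and $U$ maps its range into block $j+1$. Therefore
\begin{align*}
|QW'P_j|=P_j\otimes E_j,\qquad|W'UP_j|=P_j\otimes E_{j+1}.
\end{align*}
Inequality \eqref{eq:ay} now gives
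\begin{align*}
\frac{q_j}m\|E_j-E_{j+1}\|_2^2\le2w_j\|(QW'-W'U)P_j\|_2^2 .
\end{align*}
Summing over $j$ and using $\sum_jw_jP_j\le w$, we obtain
\begin{align}
\sum_{j<J}q_j\|E_j-E_{j+1}\|_2^2\lesssim\varepsilon^2. \label{eq:link}
\end{align}

\subsection{The Target Task}
In all three parts of the theorem, the operator $\Delta$ of interest satisfies $\pm\Delta\le\kappa\sigma\le\kappa a_0w$. The quantities to be bounded are homogeneous in $\Delta$, so we divide it by $\kappa a_0$. Then $\Delta=w^{1/2}Fw^{1/2}$ with $\|F\|\le1$. In part (a), we also have $|\Delta|\le w$.

Put $B=\Tr_\cE(W'^2)=\sum_j\|E_j\|_2^2\,\Pi_j$, and
\begin{align}
\Gamma&=B\Delta+\Delta B-2\Tr_\cE(W'\Delta W')\nonumber\\
&=\sum_{i,j}\|E_i-E_j\|_2^2\;\Pi_i\Delta\Pi_j . \label{eq:Gamma}
\end{align}
For $i\le l<j$, the operator $\Pi_i\Delta\Pi_j$ has rank at most $D_i$ and norm at most $\sqrt{w_iw_j}$. By \eqref{eq:smooth} and $D_i/D_j\le2^{-(j-i)}$,
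\begin{align*}
\|\Pi_i\Delta\Pi_j\|_1\le\sqrt{q_iq_jD_i/D_j}\le q_l\,2^{-(j-i)/4}.
\end{align*}
Moreover, $\|E_i-E_j\|_2^2\le(j-i)\sum_{l=i}^{j-1}\|E_l-E_{l+1}\|_2^2$. For given $l$ and $s$, at most $s$ pairs satisfy $i\le l<j$ and $j-i=s$. Hence \eqref{eq:link} gives
\begin{align}
\|\Gamma\|_1\le2\sum_{s\ge1}s^22^{-s/4}\sum_{l<J}q_l\|E_l-E_{l+1}\|_2^2\lesssim\varepsilon^2. \label{eq:Gbound}
\end{align}

\emph{Part (a).} Let $Z$ be the Helstrom reflection of $\Delta$. Expanding the square gives
\begin{align*}
\big\|[Z,W']|\Delta|^{1/2}\big\|_2^2&=2\Tr(B|\Delta|)-2\Tr(ZW'\Delta W')\\
&=\Tr(Z\Gamma)\lesssim\varepsilon^2 .
\end{align*}
Since $Z$ commutes with $|\Delta|$, and $|\Delta|\le w$, we also have
\begin{align*}
\big\|[Z,W-W']|\Delta|^{1/2}\big\|_2\le2\|W-W'\|_w\lesssim\varepsilon .
\end{align*}
Thus $d_\Delta\lesssim\varepsilon^2$ by \eqref{eq:upper}.

\emph{Parts (b) and (c).} By \eqref{eq:rec} and \eqref{eq:Gamma},
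\begin{align*}
\Delta-\Lambda'(\Lambda(\Delta))&=\tfrac12\big(\Gamma+(I-B)\Delta+\Delta(I-B)\big)\\
&\quad+\Tr_\cE(\xi'F\xi'-\xi F\xi).
\end{align*}
By H\"older's inequality, the last term has trace norm at most $2\|\xi-\xi'\|_2$. Since $0\le B\le I$, H\"older's inequality and \eqref{eq:xi} also give
\begin{align*}
\|(I-B)\Delta\|_1\le\|(I-B)w^{1/2}\|_2\le\sqrt{\Tr((I-B)w)}\lesssim\varepsilon .
\end{align*}
Together with \eqref{eq:Gbound}, this proves (c). Part (b) follows from $\|\Lambda(\Delta)\|_1\ge\|\Lambda'(\Lambda(\Delta))\|_1$.

It remains to treat $n\le12$. Take $w=I/D$ and $a_0=2^{12}$, and use the subspace tasks of a triple with gap $\gamma$. Regard $\cH$ as a single block. Then \eqref{eq:xi} follows from \eqref{eq:flatxi}, and the present subsection applies with $\Gamma=0$.

\section{Proof of Theorem~\ref{thm:copies}}\label{app:copies}
\subsection{Choice of the Reflections}
Write $\Cbb^D=\Cbb^m\otimes\cK$, and let $D'=2\dim\cK$. For a unitary $U$ on $\Cbb^{D'}$, put $\pi_{a,a'}(U)=U^{\otimes a}\otimes\bar U^{\otimes a'}$. We use the following case of \cite[Thm.~2]{bcunit}. Fix $a,a'$ with $a+a'\ge1$, and let $U_1,U_2$ be independent Haar unitaries. On the orthogonal complement of the vectors fixed by the whole unitary group, the norm of
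\begin{align}
\frac14\sum_{i=1}^2\big(\pi_{a,a'}(U_i)+\pi_{a,a'}(U_i)^\dagger\big) \label{eq:bc}
\end{align}
tends to $\sqrt3/2$ almost surely as $D'\to\infty$.

We can make $\det U_i=1$ by a phase of angle at most $\pi/D'$. For $a,a'\le r$, this changes \eqref{eq:bc} by at most $r\pi/D'$ in norm. Hence, for $n\ge n_0(r)$, there are $U_1,U_2$ of determinant one for which all these restricted norms are at most $0.9$.

Every unitary $U$ of determinant one in even dimension is a product of two unitaries of the form $(YY')^2$, with $Y,Y'$ reflections (compare \cite{radjavi}). To see this, diagonalize $U$, and let $z_j$ be the product of its first $j$ eigenvalues. Then $U$ is the product of
\begin{gather*}
\diag(z_1,\bar z_1,z_3,\bar z_3,\dots,z_{D'-1},\bar z_{D'-1}),\\
\diag(1,z_2,\bar z_2,\dots,z_{D'-2},\bar z_{D'-2},1).
\end{gather*}
Each factor is a direct sum of matrices
\begin{align*}
\begin{pmatrix}z^2&0\\0&\bar z^2\end{pmatrix}
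=\left[\begin{pmatrix}0&z\\\bar z&0\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix}\right]^2,\qquad|z|=1 .
\end{align*}
Write $U_1=(Y_1Y_2)^2(Y_3Y_4)^2$ and $U_2=(Y_5Y_6)^2(Y_7Y_8)^2$ in this way, and define $Z_1,Z_2,Z_3$ by \eqref{eq:gadget}. Both eigenspaces of each $Z_t$ are nonzero.

\subsection{Construction of the Source Tasks}
Fix $t$, and let $\cH_\pm$ be the eigenspaces of $Z_t$. Draw $i$ from the binomial distribution with parameters $r$ and $1/2$, and draw independent uniform unit vectors $x_\pm\in\cH_\pm$. Set
\begin{align*}
u=i/r,\quad x=\sqrt u\,x_++\sqrt{1-u}\,x_-,\quad c=(r-i)\bmod2 .
\end{align*}
By Carath\'eodory's theorem, this law can be replaced by a finitely supported one with the same class probabilities and class-averaged encoded states.

The symmetric subspace is the sum over $j=0,\dots,r$ of the spaces $\mathrm{Sym}^j(\cH_+)\otimes\mathrm{Sym}^{r-j}(\cH_-)$, with projections $\Pi_j$. These are inequivalent irreducible representations of the product of the unitary groups of $\cH_\pm$. Schur's lemma gives
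\begin{align*}
\Ebb[\varphi(x)\mid u]=\sum_j\binom rju^j(1-u)^{r-j}\frac{\Pi_j}{\Tr\,\Pi_j}.
\end{align*}
Averaging against $(-1)^c$ takes $2^{-r}$ times the $r$th finite difference in $u$, with step $1/r$. Therefore
\begin{align*}
\Delta^{\cS_t}=\beta\sum_j(-1)^{r-j}\binom rj\frac{\Pi_j}{\Tr\,\Pi_j},\qquad\beta=\frac{r!}{(2r)^r}\ge6^{-r}.
\end{align*}
On the symmetric subspace, the Helstrom reflection is thus $Z_t^{\otimes r}$, and $|\Delta^{\cS_t}|\ge\beta\tau_r$.

\subsection{The Target Task}
Apply Lemma~\ref{lem:form} on the symmetric subspace with $w=\tau_r$, and extend $\xi$ by zero to $(\Cbb^D)^{\otimes r}\otimes\cE$. Put $\varepsilon^2=6^rd^\cS(\Lambda)$ and $f(U)=\|[U^{\otimes r},\xi]\|_2$. The function $f$ is subadditive under products. By \eqref{eq:f2}, $f(Z_t)\lesssim\varepsilon$. By Lemma~\ref{lem:gadget}, $f(U_i^{[b]})\lesssim\varepsilon$ for $i=1,2$ and all $b$.

Fix $b$. As a representation of the unitary group of $\Cbb^{D'}$, conjugation by $(U^{[b]})^{\otimes r}$ is a direct sum of copies of $\pi_{a,a'}$ with $0\le a,a'\le r$. The bound on \eqref{eq:bc} shows that the squared distance from $\xi$ to the fixed vectors is at most $\frac{10}4\sum_if(U_i^{[b]})^2$. Hence $f(U^{[b]})\lesssim\varepsilon$ for \emph{every} unitary $U$ on $\Cbb^{D'}$.

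Every unitary on $\Cbb^m\otimes\cK$ is a product of at most $m^2$ unitaries of the form $U^{[b]}$. Indeed, block QR elimination on adjacent block rows makes it block upper triangular in $\binom m2$ steps. A block upper triangular unitary is block diagonal, and so is a product of $m/2$ further factors. It follows that $f(U)\lesssim\varepsilon$ for every unitary $U$ on $\Cbb^D$.

Let $\xi'$ be the Haar average of $U^{\otimes r}\xi(U^\dagger)^{\otimes r}$. Then $\|\xi-\xi'\|_2\lesssim\varepsilon$. The symmetric subspace is irreducible, so $\xi'$ is the tensor product of the identity on that subspace with an operator on $\cE$. It therefore commutes with the target reflection, and \eqref{eq:f1} gives $d^\cT\le\kappa\|\xi-\xi'\|_2^2\lesssim\kappa\varepsilon^2$.

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}
We follow the decomposition in \cite{jose}. Since embedding losses are nonnegative,
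\begin{align}
\Delta\cR^{\cS\to\cT}\le\big(\cR^\cT_{\hat\theta,\widehat M}-\cR^\cT_{\hat\theta}\big)+d^\cT(\Lambda_{\hat\theta}). \label{eq:split}
\end{align}
For a fixed embedding and $N$ samples, reference \cite{banchi} gives
\begin{align}
\Ebb\bigg[\sup_M\sum_{j=1}^N\frac{\zeta_j\,\ell_{\theta,M}(c_j,x_j)}{\sqrt N}\bigg]\le\frac12\sqrt{2^{I_2(X;R_\theta)}}. \label{eq:banchi}
\end{align}
The target sample is independent of $\hat\theta$. Conditioning on $\hat\theta$ and using symmetrization \cite[Ch.~26]{shalev}, we can thus bound the mean of the first term in \eqref{eq:split} by the first term in \eqref{eq:risk}.

For each source, symmetrization bounds the mean of the largest excess of expected risk over training loss, taken over all $(\theta,M)$, by $2\mathfrak R^\cS/\sqrt{N^\cS}$. Since $\hat\theta$ minimizes the average source training loss, every fixed $\theta$ satisfies
\begin{align*}
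\Ebb\Big[\frac13\sum_t\cR^{\cS_t}_{\hat\theta}\Big]\le\frac13\sum_t\cR^{\cS_t}_\theta+\frac{2\mathfrak R^\cS}{\sqrt{N^\cS}} .
\end{align*}
Hence $\Ebb[d^\cS(\Lambda_{\hat\theta})]\le\epsilon_0+2\mathfrak R^\cS/\sqrt{N^\cS}$. Applying Theorem~\ref{thm:random}, \ref{thm:main} or~\ref{thm:copies} to $\Lambda_{\hat\theta}$, with Jensen's inequality when $\alpha=1/2$, bounds the mean of the second term in \eqref{eq:split} and proves \eqref{eq:risk}.

\end{document}
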